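# OPTIMAL SPLIT SIZES FOR HIGH-DIMENSIONAL CONFIDENCE INTERVALS WITH SUBSAMPLE-SPECIFIC NUISANCE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Two bounds on the number $K$ of subsamples are known for de-biased confidence intervals in sparse regression: $\sqrt n/(s\log p)$ when the subsamples are analyzed separately, and its square when they share an initial estimator. We show that each is the limit of all statistical methods in a model with heterogeneous subsamples. Every subsample has $m$ observations and its own $s$-sparse vector of $p$ nuisance coefficients, and one further coefficient is common. Designs and errors are Gaussian, and each unknown, well-conditioned design covariance is shared by $N$ observations. Suppose that $s\log^2p\le m$ and that $n=Km$ is at most polynomial in $p$. The minimax interval length is then $n^{-1/2}+s\log p/\sqrt{mN}$, up to constants if $Ks^2\le p^{1-\epsilon}$, and up to a factor $n^{o(1)}$ if $s\to\infty$ and $p/N\to\infty$. When $s\to\infty$ and $p\ge N^{1+\epsilon}$, root-$n$ intervals exist if and only if $Ks^2\log^2p=O(N)$. The choices $N=m$ and $N=n$ give the two bounds above. We also deduce that, when $s$ and $p/m$ diverge, every estimator based on $m$ observations with variance polynomial in $m$ has worst-case bias at least $s/m^{1+o(1)}$.

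*Key words and phrases:* Bagging, confidence intervals, de-biased estimator, divide and conquer, incidental parameters, minimax lower bound.

## 1. Introduction

Large data sets often arrive in pieces, collected at different places or times. The effect of interest may be common to all pieces while the effects of the control variables change. It is then important to know how many pieces can be combined before their estimation errors stop averaging out.

For a single sample, confidence intervals in sparse regression are obtained by correcting an initial penalized estimator with a relaxed projection; see Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014). Lee et al. (2017) and Battey et al. (2018) averaged such estimators over $K$ subsamples, and the latter obtained root-$n$ inference for $K=o(\sqrt n/(s\log p))$. Zheng et al. (2021) observed that the two steps need not use the same amount of data. By computing the initial estimator from the full sample and splitting only the projection, they reached $K=o(n/(s\log p)^2)$. They also argued that the smaller bound is sharp for separate analyses, and raised the possibility of using other penalties or median bagging.

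These bounds are sufficient conditions for particular procedures. With identically distributed subsamples, neither can be necessary for all procedures, since the partition can be ignored. The situation changes when each subsample has its own nuisance coefficients. The model itself then fixes two sample sizes: $m$ observations share a coefficient vector, and $N$ observations share a design distribution. We determine how the attainable accuracy depends on both.

Our contributions are threefold, all under the Gaussian model and Condition 1 below. First, we exchange the roles of the two steps in Zheng et al. (2021), estimating locally and projecting on pooled rows. The remainder has order $s\log p/\sqrt{mN}$. Their split size therefore remains attainable with unrelated nuisance coefficients and a common covariance, and no sparsity of the inverse covariance is needed.

Second, we prove lower bounds for all procedures, with no limit on computation or communication. For $s\to\infty$ and $p\ge N^{1+\epsilon}$, the split size of Zheng et al. (2021) is optimal when the covariance is common, and that of Battey et al. (2018) is optimal when it varies. The remainder persists, up to $n^{o(1)}$, however large the polynomial number of subsamples.

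Third, we return to identically distributed data. There the lower bounds apply to mean and median bagging of arbitrary subsample estimators, and they limit every form of bias correction with polynomial variance.

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material that follows.

## 2. Inference with Heterogeneous Subsamples

We observe $K$ independent subsamples of size $m$, with $n=Km$, satisfying

$$y^{(l)}=\theta x^{(l)}+W^{(l)}\beta^{(l)}+\varepsilon^{(l)},\qquad 1\le l\le K. \tag{2.1}$$

Here $X^{(l)}=(x^{(l)},W^{(l)})$ is $m\times(p+1)$, and $\varepsilon^{(l)}\sim N(0,I_m)$ is independent of it. The noise level is taken as known, which only strengthens the lower bounds.

The subsamples form $Q$ known groups of $R=K/Q$ subsamples each. The $N=Rm$ design rows in group $q$ are independent $N(0,\Sigma_q)$ vectors. Thus $N=n$ means a common covariance, and $N=m$ means that each subsample has its own.

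Fix $M>1$ and $\alpha\in(0,1/2)$. The parameter space $\Theta$ consists of all $\theta\in\mathbb R$, all $\beta^{(l)}$ with at most $s\ge1$ nonzero entries, and all $\Sigma_q$ with eigenvalues in $[1/M,M]$. We study

$$L^*=\inf_{\mathrm{CI}}\ \sup_\Theta\ E\{\text{length of CI}\},$$

where the infimum is over all intervals that cover $\theta$ with probability at least $1-\alpha$ throughout $\Theta$.

**1. Local initial estimation.** Set aside $m_1$ pilot rows in each subsample. On these rows, compute the Lasso estimator $\widehat b^{(l)}$ of $b^{(l)}=(\theta,\beta^{(l)})$, with penalty level $C_1\sqrt{\log p/m_1}$.

**2. Pooled projection.** In group $q$, stack the remaining $N'=R(m-m_1)$ rows $X_i^T$ into a matrix $X$, and let $l(i)$ be the subsample of row $i$. As in Javanmard and Montanari (2014), define

$$z=\operatorname{argmin}\{\|z\|_2:\ \|X^Tz-e_1\|_\infty\le\lambda\}, \tag{2.2}$$

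with $z=0$ if the program is infeasible. The estimator from the group is

$$T_q=\frac1R\sum_{l\text{ in group }q}\widehat b^{(l)}_1+\sum_{i=1}^{N'}z_i\big(y_i-X_i^T\widehat b^{(l(i))}\big). \tag{2.3}$$

The *relaxed version* takes $m_1=m/2$, discarding a row if $m$ is odd, and $\lambda=C_2\sqrt{\log p/N}$. It is run twice with the halves exchanged, as in cross-fitting (Chernozhukov et al. (2018)). The estimator $\widehat\theta$ is the average of the $2Q$ resulting values. Its noise factor is $\tau=(2Q)^{-1}(\sum\|z\|_2^2)^{1/2}$, summed over the $2Q$ weight vectors.

The *exact version*, intended for $p\le(1-\epsilon)N$, takes $m_1=\lfloor\epsilon m/2\rfloor$ and $\lambda=0$. It is run once, and $\widehat\theta$ averages the $Q$ values.

The weights (2.2) balance the covariates over a group but not within its subsamples. This is enough because the rows of a group are exchangeable, so the imbalance within subsamples contributes variance but no bias.

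**3. Comparison with existing works.** Model (2.1) is a sparse version of the incidental parameter problem of Neyman and Scott (1948). For nuisance parameters of fixed dimension, bias correction increases the admissible number of subsamples (Hahn and Newey (2004)). Aggregation under heterogeneity is studied by Zhao, Cheng and Liu (2016), Liu et al. (2021), and Duan, Ning and Chen (2022). Yu, Chao and Cheng (2022) combine a local projection with global gradients for homogeneous data. We are not aware of an earlier minimax rate for (2.1).

The closest lower bounds are those of Cai and Guo (2017) and Javanmard and Montanari (2018) for one sample. When $N=m$, Theorem 2(A) below is essentially a product of copies of the Cai–Guo construction, and Theorem 1(A) is essentially the known averaging bound. Both need additional arguments when $N>m$.

That construction becomes detectable once $Ks^2$ exceeds $p$, so Theorem 2(B) uses a different one. It draws on two earlier ideas. One is hiding low-rank structure in an unknown covariance (Verzelen and Gassiat (2018)). The other is matching moments or Fourier transforms of Gaussian mixtures (Lepski, Nemirovski and Spokoiny (1999); Cai and Jin (2010); Cai and Low (2011)). For bias–variance lower bounds in other models, see Derumigny and Schmidt-Hieber (2023).

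## 3. Theoretical Properties

**Condition 1.** *We have $p\to\infty$, $s\log^2p\le m$, and $n\le p^A$ for some constant $A$.*

The condition allows $n$ to be much larger or much smaller than $p$. Below, $\epsilon\in(0,1)$ is fixed, and statements hold for all sufficiently large $p$. Positive constants $c,C$ depend only on fixed quantities such as $\alpha,M,A,\epsilon$.

**Theorem 1.** *Assume Condition 1, and let $C_1,C_2$ be sufficiently large constants. The following hold uniformly over $\Theta$.*

(A) *(Relaxed projection). The relaxed version satisfies*

$$\widehat\theta-\theta=\tau Z+O_P\Big(\frac{s\log p}{\sqrt{mN}}\Big),\qquad Z\sim N(0,1),$$

*where $c\le n\tau^2\le(1+o(1))Q^{-1}\sum_q(\Sigma_q^{-1})_{11}$ with probability tending to one. Hence*

$$L^*\le Cr_n,\qquad r_n=\frac1{\sqrt n}+\frac{s\log p}{\sqrt{mN}}.$$

*If $Ks^2\log^2p=o(N)$, the coverage of $\widehat\theta\pm\tau\Phi^{-1}(1-\alpha/2)$ tends to $1-\alpha$.*

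(B) *(Exact projection). If $p\le(1-\epsilon)N$, the exact version satisfies $\widehat\theta-\theta=O_P(n^{-1/2})$. Hence $L^*\le Cn^{-1/2}$.*

With a common covariance, the interval in Part (A) is asymptotically no longer than the usual full-sample de-biased interval for homogeneous data. Unrelated nuisance coefficients are thus accommodated at no first-order cost when $K=o(n/(s\log p)^2)$.

**Theorem 2.** *Under Condition 1, we have $L^*\ge cn^{-1/2}$, and the following hold.*

(A) *(Moderate split sizes). If $p\ge C_0Ks^2$ for a sufficiently large constant $C_0$, then*

$$L^*\ge\frac{cs}{\sqrt{mN}}\log\frac p{Ks^2}.$$

(B) *(Arbitrary split sizes). Fix $B_0>1$. Let $d$ be any integer with $B_0N\le d\le\min(p,nN)$, and put $B=d/N$. Then*

$$L^*\ge\frac{cs}{\sqrt{mN}}\cdot\frac{n^{-1/s-\kappa/\log B}}{\sqrt B\,\log n}.$$

*The constant $\kappa$ depends only on $M$ and $B_0$, and $\kappa\to0$ as $M\to\infty$ with $B_0$ fixed.*

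Part (B) is the main lower bound. Since the number of groups can be an arbitrary power of $p$, two different values of $\theta$ must produce almost identical distributions in each group. We first construct a dense linear combination of the covariates whose conditional mean, given the whole design, is extremely small. We then imitate its coefficients by sparse random vectors.

**Theorem 3.** *Assume Condition 1.*

(A) *If $Ks^2\le p^{1-\epsilon}$, then $cr_n\le L^*\le Cr_n$.*

(B) *If $s\to\infty$ and $p/N\to\infty$, then $n^{-o(1)}r_n\le L^*\le Cr_n$.*

(C) *If $s\to\infty$ and $p\ge N^{1+\epsilon}$, then $L^*=O(n^{-1/2})$ if and only if $Ks^2\log^2p=O(N)$.*

(D) *There is a constant $M_0(\epsilon)$ such that, if $M\ge M_0(\epsilon)$, $s\to\infty$ and $p\ge(1+\epsilon)N$, then $L^*\ge n^{-\epsilon}s/\sqrt{mN}$.*

The sample sizes for initial estimation and for projection enter through their geometric mean. Under the assumptions of Part (C), the two extreme cases are as follows.

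| Design covariance | Second term of $r_n$ | Order of the largest $K$ for root-$n$ intervals |
|---|---|---|
| Common ($N=n$) | $\sqrt K\,s\log p/n$ | $n/(s\log p)^2$ |
| Subsample-specific ($N=m$) | $Ks\log p/n$ | $\sqrt n/(s\log p)$ |

Part (B) shows that more subsamples do not repair the loss. For example, let $N=m$, $p\approx m\log m$, $K=m^{100}$ and $s\to\infty$. The total sample size is far above $p$, yet the optimal length is still $s/m^{1+o(1)}$. Part (D) and Theorem 1(B) show that, for large $M$, this obstruction appears abruptly at $p=N$.

We now turn to the *homogeneous model*, in which all subsamples share $(\theta,\beta,\Sigma)$. Let $T$ be any estimator computed from one subsample, and let $T^{(l)}$ be its value on subsample $l$. Write $L_1^*$ for $L^*$ with $N=m$.

**Theorem 4.** *With all suprema taken over the homogeneous model, the following hold.*

(A) *(Mean bagging). $\sup E(K^{-1}\sum_lT^{(l)}-\theta)^2\ge\alpha(L_1^*)^2/8$.*

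(B) *(Median bagging). Let $\widetilde T$ be a fixed order statistic of the $T^{(l)}$. If $\sup P(|\widetilde T-\theta|>t)\le\alpha/2$, then $t\ge L_1^*/2$.*

(C) *(Bias). Suppose that $s\to\infty$, $p/m\to\infty$ and $s\log^2p\le m$. If $\sup\operatorname{Var}(T)\le m^D$ for a constant $D>0$, then $\sup|ET-\theta|\ge s\,m^{-1-o(1)}$.*

Under the assumptions of Theorem 3(C) with $N=m$, neither form of bagging is uniformly root-$n$ consistent beyond $K\asymp\sqrt n/(s\log p)$, whatever penalty is used within the subsamples. The procedure of Zheng et al. (2021) escapes this bound because its subsample estimators share an initial estimator. Part (C) shows that no jackknife, bootstrap or higher-order correction with polynomial variance can reduce the worst-case bias below $s/m$ by a power of $m$.

## 4. Discussion

Within Condition 1, and for $s\to\infty$ and $p\ge N^{1+\epsilon}$, we have determined the largest split size for root-$n$ inference up to constants. The rate itself is determined only up to $n^{o(1)}$ when $Ks^2>p^{1-\epsilon}$, and our bounds need not match there if $s$ stays bounded. The exact exponent when $p/N>1$ and $M$ are both fixed also remains open. Extensions to generalized linear models and to unknown group membership would be of interest.

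## Supplementary Material

### S1. Standard facts

Write TV for total variation distance, KL for Kullback–Leibler divergence, and $\|\cdot\|$ for the Euclidean or operator norm. Condition 1 gives $\log n=O(\log p)=o(m)$.

**(F1)** Suppose $m_1\asymp m$. For any fixed $D$ and large enough $C_1$, the error $h_l=b^{(l)}-\widehat b^{(l)}$ satisfies $\|h_l\|_1\le Cs\sqrt{\log p/m}$ and $\|h_l\|\le C\sqrt{s\log p/m}$ with probability at least $1-p^{-D}$. This is Theorem 7.2 of Bickel, Ritov and Tsybakov (2009), combined with the restricted eigenvalue bound of Raskutti, Wainwright and Yu (2010).

**(F2)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)).

**(F3)** If a $k\times k$ array $(a_{ij})$ has zero row sums and $\pi$ is a uniform permutation, then $\sum_ia_{i\pi(i)}$ has mean zero and variance at most $(k-1)^{-1}\sum_{i,j}a_{ij}^2$ (Hoeffding (1951)).

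**(F4)** Suppose two priors on $\Theta$ fix $\theta$ at $\theta_+$ and $\theta_-$, and give data distributions $P_+$ and $P_-$. Then

$$L^*\ge\{1-2\alpha-\mathrm{TV}(P_+,P_-)\}\,|\theta_+-\theta_-|.$$

Indeed, under $P_+$ a valid interval contains both values with at least the probability in braces.

### S2. Proof of Theorem 1

Consider one run and one group. Let $\bar h$ be the average of its $R$ vectors $h_l$. By (2.3),

$$T_q-\theta=z^T\varepsilon+(X^Tz-e_1)^T\bar h+D_q,\qquad D_q=\sum_iz_iX_i^T(h_{l(i)}-\bar h). \tag{S.1}$$

Let $\mathcal E_q$ be the event that:

- the bounds in (F1) hold throughout the group;
- program (2.2) is feasible and $c/N\le\|z\|^2\le C/N$;
- $\max_{i,l}|X_i^Th_l|\le C\sqrt s\log p/\sqrt m$.

We check that $P(\mathcal E_q^c)=O(n^{-2})$. The first item is (F1). The third follows from a Gaussian tail bound, since the stacked rows are independent of the pilots.

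For the second item in the relaxed version, take $z^0=X\Sigma_q^{-1}e_1/N'$. Each entry of $X^Tz^0-e_1$ is an average of $N'$ independent, centered, subexponential variables. Bernstein's inequality shows that $z^0$ is feasible with the required probability. Chi-squared concentration then gives

$$\|z\|^2\le\|z^0\|^2\le(1+o(1))(\Sigma_q^{-1})_{11}/N'. \tag{S.2}$$

Also $1-\lambda\le z^TXe_1\le\|z\|\,\|Xe_1\|$, which gives the lower bound on $\|z\|$. In the exact version, $\|z\|^2=\{(X^TX)^{-1}\}_{11}$ is distributed as $(\Sigma_q^{-1})_{11}/\chi^2_{N'-p}$, and $N'-p\ge\epsilon N/2$. The second item follows again.

Now condition on the pilots and on the unordered set of stacked design rows. These determine $\mathcal E_q$. The solution of (2.2) is unique, so they also determine the weight attached to each row. The order of the rows is uniform. Apply (F3) with $a_{ij}=z_iX_i^T(h_{l(j)}-\bar h)$. On $\mathcal E_q$, the variable $D_q$ has conditional mean zero and conditional variance at most

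$$2\|z\|^2\max_{i,l}(X_i^Th_l)^2\le\frac{Cs\log^2p}{mN}.$$

The variables $D_q1_{\mathcal E_q}$ are independent across groups. Hence

$$Q^{-1}\sum_qD_q=O_P\big(\sqrt s\log p/\sqrt{mn}\big).$$

This is both $O_P(n^{-1/2})$ and $O_P(s\log p/\sqrt{mN})$.

The middle term of (S.1) is at most $\lambda\|\bar h\|_1$ in absolute value. On $\mathcal E_q$, this is at most $Cs\log p/\sqrt{mN}$ in the relaxed version and zero in the exact version.

Finally, the weights depend only on the designs, and different weight vectors use disjoint rows. Given the designs, the average of the terms $z^T\varepsilon$ is therefore centered normal. Its variance is $\tau^2$ in the relaxed version and $O_P(1/n)$ in the exact version. The bounds on $\tau$ follow from $\mathcal E_q$ and (S.2). Intervals of fixed length around $\widehat\theta$ give the bounds on $L^*$. The coverage statement follows from $\sqrt n\,s\log p/\sqrt{mN}=(Ks^2\log^2p/N)^{1/2}$. ∎

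### S3. Proof of the parametric bound and Theorem 2(A)

Take $\Sigma_q=I$ and $\beta^{(l)}=0$. The KL divergence between $\theta=t$ and $\theta=0$ is $nt^2/2$. Pinsker's inequality and (F4) give $L^*\ge cn^{-1/2}$.

For Part (A), put

$$\Lambda=\log\frac p{Ks^2},\qquad \rho=\sqrt{\frac\Lambda{8N}},\qquad \delta=\sqrt{\frac\Lambda{8m}}.$$

Independently in each group, draw $R$ disjoint $s$-subsets $S_l$ of $\{1,\dots,p\}$ uniformly, one for each subsample. Let $\gamma=\rho\sum_l1_{S_l}$. Generate the design rows by $x\sim N(0,1)$ and $w=\gamma x+e$, where $e\sim N(0,I_p)$ is independent of $x$. Since $\|\gamma\|^2=s\Lambda/(8m)\to0$, the covariance is admissible.

Set $\beta^{(l)}=\delta1_{S_l}$ and $\theta=-s\rho\delta$. A response in subsample $l$ then equals $\delta1_{S_l}^Te+\varepsilon$, with variance $v=1+s\delta^2$.

Call the resulting mixture $P_+$. Reversing the signs of all regression coefficients gives $P_-$, the law of $(X,-y)$. Let $P_0$ have the same design distribution, with independent $N(0,v)$ responses. Since $P_0$ is invariant under $y\mapsto-y$, we have $\mathrm{TV}(P_+,P_-)\le2\,\mathrm{TV}(P_+,P_0)$.

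Let $S_{-l}$ denote all supports except $S_l$, and let $I$ denote mutual information. The other responses are functions of $X$, $S_{-l}$ and independent noise. Also, $y^{(l)}$ is independent of $S_{-l}$. Therefore

$$\mathrm{KL}(P_+\|P_0)=\sum_lI\big(y^{(l)};X,y^{(1)},\dots,y^{(l-1)}\big)\le\sum_lI\big(y^{(l)};X\mid S_{-l}\big). \tag{S.3}$$

Fix $l$ and $S_{-l}$. Other groups can be dropped by independence. So can the columns in the other supports of this group, since they equal $\rho x$ plus independent noise. The set $S=S_l$ is uniform among the $p'\ge p/2$ remaining columns.

Let $P_S$ be the law of the remaining design together with $y^{(l)}/\sqrt v$. Let $P_*$ be the standard Gaussian law on the same space. Mutual information is at most the divergence from any product law. By Jensen's inequality, the $l$th term in (S.3) is thus at most

$$\log E_{S,S'}\int\frac{dP_S\,dP_{S'}}{dP_*},$$

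where $S'$ is an independent copy of $S$.

Under $P_S$, each row has covariance $I+E_S$, where

$$E_S=hu^T+uh^T+s\rho^2uu^T.$$

Here $u=1_S/\sqrt s$ is supported on the $w$-coordinates, and $h$ is a fixed vector supported on the others. We have $\|h\|^2=s\rho^2+s\delta^2/v$ in subsample $l$, and $\|h\|^2=s\rho^2$ in the other rows. Both tend to zero.

Put $o=|S\cap S'|/s$. Gaussian integration shows that one row contributes the factor

$$\det(I-E_SE_{S'})^{-1/2}=\{(1-\|h\|^2o)^2-(s\rho^2o)^2\}^{-1/2}\le(1-2\|h\|^2o)^{-1/2}\le e^{2\|h\|^2o}.$$

The sum of $\|h\|^2$ over the $N$ rows is at most $s\Lambda/4$. The product of the factors is therefore at most $\exp(\Lambda|S\cap S'|/2)$.

The hypergeometric moment generating function is bounded by the binomial one (Hoeffding (1963)). Hence the expectation is at most

$$(1+se^{\Lambda/2}/p')^s\le\exp(2s^2e^{\Lambda/2}/p).$$

It follows that $\mathrm{KL}(P_+\|P_0)\le2e^{-\Lambda/2}$ and $\mathrm{TV}(P_+,P_-)\le2C_0^{-1/4}$. The two values of $\theta$ differ by $s\Lambda/(4\sqrt{mN})$, so (F4) completes the proof. ∎

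### S4. Proof of Theorem 2(B)

The first lemma constructs the dense linear combination.

**Lemma 1.** *In the setting of Theorem 2(B), there are a number $\omega_0$ with $|\omega_0|\ge cn^{-\kappa/\log B}$ and a random pair $(\Sigma,v)$, with $0\prec\Sigma\preceq I_{d+1}$ and $v\in\mathbb R^d$, having the following properties. Given the pair, let $X=(x,W)$ have $N$ independent $N(0,\Sigma)$ rows.*

(a) *With probability $1-O(n^{-2})$, we have $\Sigma\succeq I/M$ and $\|v\|_\infty\le C_3\sqrt{\log n/d}$, where $C_3$ is a constant.*

(b) *Given $X$, the vector $\omega_0x+Wv$ is Gaussian. With probability $1-O(n^{-2})$, its conditional mean has norm at most $8n^{-2}$.*

*Proof.* **Step 1: Construction.** Choose $c_1>0$, depending only on $B_0$, such that

$$1-(1-B^{-1/3})^2\le B^{-c_1}\quad\text{for all }B\ge B_0.$$

This is possible because the left side is bounded away from one and is at most $2B^{-1/3}$. Let $J=\lceil3\log n/(c_1\log B)\rceil$, so that $J=o(N)$.

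Define $g\in(0,1)$ by $25g^{-2}(g^{-2}-1)=M-1$. Let $\Psi$ be the tridiagonal matrix indexed by $0,\dots,J$ with diagonal entries $g^2$ and off-diagonal entries $(1-g^2)/2$. Its absolute row sums are at most one. Put

$$\Gamma=(I+\Psi)/2,\qquad H=\Gamma^{-1}-I,\qquad \omega=\Gamma^{-1}e_J.$$

The eigenvalues of $\Gamma$ lie in $[g^2,1]$. Thus $0\preceq H\preceq(g^{-2}-1)I$ and $\|\omega\|\le g^{-2}$.

The recursion for tridiagonal determinants gives $\det\Gamma=(r_+^{J+2}-r_-^{J+2})/g$, where $r_\pm=(1\pm g)^2/4$. By the cofactor formula,

$$|\omega_0|=\frac{\{(1-g^2)/4\}^J}{\det\Gamma}\ge g\Big(\frac{1-g}{1+g}\Big)^J\ge cn^{-\kappa/\log B},\qquad \kappa=\frac3{c_1}\log\frac{1+g}{1-g}.$$

As $M\to\infty$, both $g$ and $\kappa$ tend to zero.

For $U\in\mathbb R^{d\times J}$, define

$$V=\begin{pmatrix}1&0\\0&U\end{pmatrix},\qquad \Sigma=(I+VHV^T)^{-1},\qquad v=U(\omega_1,\dots,\omega_J)^T.$$

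Give $U$ the density proportional to $(\det\Sigma)^{N/2}\exp(-d\|U\|_F^2/2)$. This is integrable because $\Sigma\preceq I$.

The determinant cancels the one in the likelihood of $X$. The posterior density of $U$ is therefore proportional to $e^{-f(U)/2}$, where

$$f(U)=d\|U\|_F^2+\operatorname{tr}(XVHV^TX^T).$$

Since $XV=(x,WU)$ is affine in $U$ and $H\succeq0$, the posterior is Gaussian with covariance at most $I/d$. Its mean $\bar U$ minimizes $f$. In particular, $\omega_0x+Wv=XV\omega$ is conditionally Gaussian.

**Step 2: A typical design.** Fix any $U$. The row covariance of $W$ is at most $I$, and it acts as the identity on a subspace of dimension $d-J$. Apply (F2) in dimensions $d$ and $d-J$, with $t=2\sqrt{\log n}$. With probability $1-O(n^{-2})$, the $N$ singular values of $W$ lie within $(1+o(1))\sqrt N$ of $\sqrt d$, and $\|x\|\le2\sqrt N$. We work on this event.

The eigenvalues of $G=WW^T/d$ then lie between $(1-B^{-1/3})^2$ and its reciprocal. The function $|t-1|/(t+1)$ is invariant under $t\mapsto1/t$, so

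$$\eta:=\|(G+I)^{-1}(G-I)\|\le1-(1-B^{-1/3})^2\le B^{-c_1}.$$

Hence $\eta^J\le n^{-3}$.

**Step 3: The conditional mean.** Let $F=(x,W\bar U)$ and $Y=F\Gamma^{-1}$, with columns indexed by $0,\dots,J$. The conditional mean in (b) is $F\omega=Y_J$.

Stationarity of $f$ gives $d\bar U_j+W^T(FH)_j=0$ for $1\le j\le J$. Multiply by $W/d$ and use $FH=Y-F$ to get $GY_j=(G-I)F_j$. Since $2F=Y+Y\Psi$, this becomes

$$(G+I)Y_j=(G-I)(Y\Psi)_j,\qquad 1\le j\le J.$$

Consequently $\|Y_j\|\le\eta\max_{|i-j|\le1}\|Y_i\|$ for $j\ge1$.

Put $a_j=\max_{i\ge j}\|Y_i\|$. Then $a_j\le\eta a_{j-1}$ for $j\ge1$, and so $a_0=\|Y_0\|$. Moreover,

$$x=F_0=\tfrac12(1+g^2)Y_0+\tfrac14(1-g^2)Y_1,$$

which implies $\|Y_0\|\le4\|x\|$. Thus $\|Y_J\|\le8\sqrt N\eta^J\le8n^{-2}$, proving (b).

**Step 4: Admissibility.** From $f(\bar U)\le f(0)=H_{00}\|x\|^2$, we obtain $\|\bar U\|_F\le2/g$.

Decreasing the covariance of a centered Gaussian cannot decrease the probability of a symmetric convex set (Anderson (1955)). Hence (F2) gives $P(\|U-\bar U\|>3\mid X)\le2e^{-d/2}$. With probability $1-O(n^{-2})$, we therefore have $\|V\|\le5/g$. This implies $\|\Sigma^{-1}\|\le M$ and $\|v\|\le5g^{-3}$.

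The prior of $U$ is invariant under left rotations, so $v/\|v\|$ is uniform on the sphere. Each of its coordinates exceeds $\sqrt{8\log n/d}$ in absolute value with probability at most $2n^{-4}$. Since $d\le n^2$, a union bound proves (a). ∎

The second lemma shows that, under Gaussian noise, rare jumps can imitate a deterministic shift.

**Lemma 2.** *For every integer $k\ge1$ and every $\nu>0$, there are compound Poisson variables $\xi_u$, $u\in[-1,1]$, with jump rate at most $\nu$, such that for an independent $Z\sim N(0,1)$ and all $0\le t\le\sqrt k/4$,*

$$\mathrm{TV}\big(Z+t\xi_u,\ Z+t\xi_0+t\nu u/k\big)\le\nu2^{-k}.$$

*Proof.* Bernstein's polynomial inequality gives $|P'(0)|\le k\sup_{[-1,1]}|P|$ for polynomials of degree at most $k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[-1,1]$ with $|\chi|([-1,1])\le1$ and $\int P\,d\chi=P'(0)/k$ for all such $P$. Its first moment is $1/k$, and its moments of orders $0,2,3,\dots,k$ vanish.

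Let $\xi_u$ have jump measure $\nu(|\chi|+u\chi)$. This measure is nonnegative and has mass at most $\nu$.

Let $\mu_r$ and $\mu_r'$ be the laws of $t\xi_u$ and $t\xi_0+t\nu u/k$ when $\nu$ is replaced by $\nu/r$. Their $r$-fold convolutions are the original laws. With $\phi$ the standard normal density, telescoping bounds the distance in the lemma by $r\|\phi*\mu_r-\phi*\mu_r'\|_1$. Expanding in $1/r$ gives, in $L^1$,

$$\phi*\mu_r-\phi*\mu_r'=\frac{\nu u}r\Big\{\int\phi(\cdot-tw)\,\chi(dw)+\frac tk\phi'\Big\}+O(r^{-2}).$$

Now use the Hermite expansion $\phi(\cdot-a)=\sum_ja^j\mathrm{He}_j\,\phi/j!$, where $\|\mathrm{He}_j\,\phi\|_1\le\sqrt{j!}$. All terms of order at most $k$ inside the braces cancel. The rest has $L^1$ norm at most

$$\sum_{j>k}\frac{t^j}{\sqrt{j!}}\le\sum_{j>k}(\sqrt e/4)^j\le2^{-k}.$$

Let $r\to\infty$. ∎

*Completion of the proof.* We use only $d$ nuisance covariates. The others are independent standard normal with zero coefficients. Put

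$$k=\lceil3\log_2n\rceil,\qquad \nu=\frac{s\,n^{-1/s}}{ed},\qquad a=\frac18\sqrt{\frac km},\qquad \delta=\frac{a\nu}{kC_3}\sqrt{\frac d{\log n}}.$$

Then $\delta\asymp s\,n^{-1/s}/(\sqrt{md}\log n)$, and $\delta\le1$.

Draw an independent pair $(\Sigma_q,v_q)$ from Lemma 1 for each group. Let $u_{qi}$ be $v_{qi}/(C_3\sqrt{\log n/d})$, clipped to $[-1,1]$. Define two priors, indexed by the sign, through

$$\theta=\pm\delta\omega_0,\qquad \beta_i^{(l)}\sim a\,\xi_{\pm u_{qi}}\quad(l\text{ in group }q).$$

The coefficients are conditionally independent over $l$ and $i$. Let $P_\pm$ be the resulting data distributions.

The number of nonzero entries of $\beta^{(l)}$ is stochastically dominated by a Poisson variable with mean $d\nu$. It exceeds $s$ with probability at most $(ed\nu/s)^s=1/n$. Since $K/n\to0$, this and Lemma 1(a) show that both priors give $\Theta$ probability $1-o(1)$.

With probability $1-o(1)$, no clipping occurs and each of the $d$ columns has norm at most $2\sqrt m$ in every subsample. Condition on pairs and designs with these properties. Replace the coefficients, one at a time, by $\pm\delta v_{qi}+\zeta_i^{(l)}$, where the $\zeta_i^{(l)}$ are independent copies of $a\xi_0$.

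For each replacement, apply Lemma 2 to the component of $\varepsilon^{(l)}$ along the corresponding column. The lemma applies because $a$ times the column norm is at most $\sqrt k/4$, and $a\nu u_{qi}/k=\delta v_{qi}$. The total change in TV is at most $Kd\nu2^{-k}\le n^{-2}$. Thus $P_\pm$ is within $o(1)$ of the law under which

$$y^{(l)}=\pm\delta\big(\omega_0x^{(l)}+W^{(l)}v_q\big)+\varepsilon^{(l)}+W^{(l)}\zeta^{(l)}. \tag{S.4}$$

The last term in (S.4) is the same randomization under both signs, and the $\zeta^{(l)}$ are independent of everything else. Removing it cannot decrease the distance between the two laws.

After its removal, condition on the design of one group. By Lemma 1(b), the stacked responses are Gaussian with opposite means and a common covariance at least $I_N$. With probability $1-O(n^{-2})$, the means have norm at most $8n^{-2}$. The distance for one group is therefore $O(n^{-2})$. Summing over at most $n$ groups gives $\mathrm{TV}(P_+,P_-)=o(1)$.

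Conditioning the priors on $\Theta$ changes this distance by $o(1)$. By (F4), $L^*\ge c\delta|\omega_0|$, which is the stated bound because $d=BN$. ∎

### S5. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The upper bounds come from Theorem 1(A). Part (A) follows from the parametric bound and Theorem 2(A).

For Part (B), apply Theorem 2(B) with $B_0=2$ and $B=\min(\lfloor p/N\rfloor,\lfloor\log n\rfloor)\to\infty$. This gives $L^*\ge n^{-o(1)}s/\sqrt{mN}$, which suffices if $p\le n^4$. If $p>n^4$, then $Ks^2\le n^2\le p^{1/2}$, and Part (A) applies.

For Part (C), note that $\sqrt n\,r_n=1+(Ks^2\log^2p/N)^{1/2}$. Put $\epsilon'=\epsilon/(2+2\epsilon)$. Along subsequences with $Ks^2\le p^{1-\epsilon'}$, Part (A) gives the equivalence. Along the others, $Ks^2/N\ge p^{\epsilon'}\ge n^{\epsilon'/A}$. Part (B) then gives $\sqrt nL^*\to\infty$, so both sides of the equivalence fail.

For Part (D), take $B_0=1+\epsilon$ and $d=\lceil B_0N\rceil$ in Theorem 2(B). Choose $M_0$ so that $\kappa/\log B_0\le\epsilon/2$ for $M\ge M_0$. ∎

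*Proof of Theorem 4.* Let $\mathcal R$ be the supremum in Part (A). At every parameter value, $T$ has squared bias at most $\mathcal R$ and variance at most $K\mathcal R$. In the heterogeneous model with $N=m$, the average therefore has mean squared error at most $2\mathcal R$. Markov's inequality gives $L_1^*\le2\sqrt{2\mathcal R/\alpha}$.

For Part (B), the probability that $\widetilde T>\theta+t$ is nondecreasing in each of the probabilities $P(T^{(l)}>\theta+t)$. In the heterogeneous model, give every subsample the parameters of the one for which this probability is largest. This shows that $P(\widetilde T>\theta+t)\le\alpha/2$. The lower tail is treated in the same way. Hence $\widetilde T\pm t$ is valid on $\Theta$, and $L_1^*\le2t$.

For Part (C), take $K=m^{\lceil D\rceil+4}$. Condition 1 holds because $p\ge m$. Part (A) and Theorem 3(B) give

$$\sup|ET-\theta|^2+m^{-4}\ge s^2m^{-2-o(1)},$$

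which proves the claim. ∎
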